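# Logarithmic Worst-Case Error of Robust Quantile Estimators of the Generalized Log-Gamma Distribution

Claude

*Autonomous unpublished manuscript*

We determine the worst-case accuracy of the Qτ and weighted Qτ estimators of the generalized log-gamma distribution, with biweight ρ functions and unrestricted shape. Let $\varepsilon\to0$ be the contamination fraction and let $\delta=\varepsilon+n^{-1/2}$. The maximum total variation risk of these estimators over the family has exact order $1/\log(1/\delta)$, whereas the minimax order is $\delta$. In particular, it has order $1/\log n$ when there are no outliers. We obtain the sharp constant when $n^{1/2}\varepsilon\to\infty$. A lower bound of the same order holds for the one-step weighted likelihood estimator started at the weighted Qτ estimator. At shape $\lambda=2$, a contamination of 0.85% can make the 50% breakdown Qτ estimate of shape arbitrarily large. A minimum distance safeguard recovers the minimax order up to an arbitrarily slowly growing factor. It preserves the limit law of any $n^{1/2}$ consistent estimator and has distribution breakdown point at least 50%.

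KEY WORDS: Exact fit; Maximum bias; Minimax risk; Minimum quantile distance estimators; τ Estimators.

## 1. INTRODUCTION

The generalized log-gamma family (Stacy 1962; Prentice 1974) is a location-scale-shape model for skewed data. As the shape varies, it passes from an exponential law, through the normal law, to a reflected exponential law.

Agostinelli, Marazzi, and Yohai (2014), henceforth AMY, introduced three robust estimators for this model. The Qτ and weighted Qτ (WQτ) estimators fit the quantile plot by minimizing a τ scale (Yohai and Zamar 1988). The one-step weighted likelihood (1SWL) estimator adds a Newton step. AMY established $n^{1/2}$ consistency at a fixed parameter value, full efficiency of the 1SWL estimator, and a 50% breakdown point for the fitted distribution. Software and extensions to censored data are described by Agostinelli et al. (2016, 2017).

These results do not say how large the error can be before breakdown, or whether the rate $n^{-1/2}$ holds over the whole family. Related work gives breakdown points for scale-shape models (Ruckdeschel and Horbenko 2012) and influence functions for least squares fits to selected quantiles (Adjieteh and Brazauskas 2024). In linear regression, the exact fit property of high breakdown estimators is known to cause low efficiency (Stefanski 1991) and local instability (Hettmansperger and Sheather 1992). Maximum bias curves are also available in that setting (Martin, Yohai, and Zamar 1989; Berrendero, Mendes, and Tyler 2007). That theory does not cover a quantile plot, where the residuals are dependent and one outlier can move all of them. We know of no previous determination of the maximum bias or uniform rate of the Qτ estimators.

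This article shows that both are logarithmic. Two members of the family at distance of order $\lambda^{-2}$ can have half of their quantiles equal up to an error of about $2^{-\lambda^2}$. We prove that the τ criterion prefers the wrong member on a set of samples whose probability does not vanish, even without contamination. We also prove a matching upper bound. The least favorable shapes grow with $n$, so there is no conflict with the pointwise results of AMY.

Section 2 describes the family and the risk. Section 3 treats the Qτ estimators, and Section 4 the 1SWL estimator and the safeguard. Section 5 gives a numerical example and Section 6 a discussion. The proofs are in the Appendix.

## 2. THE GENERALIZED LOG-GAMMA FAMILY AND ITS LIMITS

Let $\boldsymbol\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$. We write $F_{\boldsymbol\theta}$, $f_{\boldsymbol\theta}$, and $Q_{\boldsymbol\theta}$ for the distribution, density, and quantile functions of $\mu+\sigma x$, where $x$ has density proportional to

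$$\exp\{-(e^{\lambda x}-1-\lambda x)/\lambda^2\}.\tag{1}$$

At $\lambda=0$ the exponent is $-x^2/2$. Changing the sign of $\lambda$ reflects the distribution.

For $k>0$, put $\nu_k=\Gamma(1+k)^{1/k}$ and let $Y_k$ have density

$$g_k(y)=\exp(y-\nu_ke^{y/k}),\tag{2}$$

distribution function $G_k$, and quantile function $q_k$. For $\lambda>0$, $F_{\boldsymbol\theta}$ is the law of $\alpha+\beta Y_k$, where

$$k=\lambda^{-2},\qquad \sigma=\beta k^{1/2},\qquad \mu=\alpha+\beta k\log(k/\nu_k).\tag{3}$$

By Lyapunov's inequality, $\nu_k$ increases with $k$. As $k\to0$, it tends to $e^{-\gamma}$, where $\gamma$ is Euler's constant. Hence $g_k$ tends to the reflected exponential density $g_0(y)=e^yI(y<0)$, for which $q_0(u)=\log u$.

Like AMY, we measure the error by $\mathrm{TVD}(F,F')=\int|f-f'|$. The *maximum risk* of an estimator is

$$R_n(\hat{\boldsymbol\theta},\varepsilon)=\sup_{\boldsymbol\theta,H}E\,\mathrm{TVD}(F_{\hat{\boldsymbol\theta}},F_{\boldsymbol\theta}),$$

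where $y_1,\dots,y_n$ are independent with distribution $(1-\varepsilon)F_{\boldsymbol\theta}+\varepsilon H$, and $H$ is arbitrary. We denote the empirical distribution function by $F_n$ and the supremum norm by $\|\cdot\|$. With $Z$ standard exponential, let

$$\kappa=E|\log Z+\gamma|=2\int_0^\infty\exp(-e^{t-\gamma})\,dt\approx0.983.$$

## 3. THE Qτ ESTIMATORS

### 3.1 Scale Measures and Estimators

Fix any $0<c_1\le c_2$ and $0<b\le1/2$, and put $p=1-b$. Let $\rho_i(x)=1-\{1-(x/c_i)^2\}_+^3$, $i=1,2$, be the biweight functions. AMY use $c_1=1.548$, $c_2=6.08$, and $b=1/2$. The M scale and the τ scale of a vector $\mathbf r$ are given by

$$s(\mathbf r)=\inf\{s>0:\operatorname{ave}\rho_1(r_j/s)\le b\},\qquad \tau^2(\mathbf r)=s^2(\mathbf r)\operatorname{ave}\rho_2(r_j/s(\mathbf r)),$$

with $\tau=0$ when $s=0$.

Let $u_j=(j-1/2)/n$ and $r_j(\boldsymbol\theta)=y_{(j)}-Q_{\boldsymbol\theta}(u_j)$. Both estimators minimize

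$$\tau(w_1r_1(\boldsymbol\theta),\dots,w_nr_n(\boldsymbol\theta))\tag{4}$$

over all $\boldsymbol\theta$. For the *Qτ estimator*, $w_j=1$. For the *WQτ estimator*,

$$w_j=\frac{J(u_j)}{2J(1/2)\sqrt{u_j(1-u_j)}},\tag{5}$$

where $J=f\circ Q$ is computed from the Qτ fit. These are the weights of AMY, up to a common factor.

The infimum of (4) need not be attained. We therefore allow any measurable choice whose criterion is within $\mathrm{IQR}_n/n$ of the infimum, where $\mathrm{IQR}_n$ is the sample interquartile range. This includes every exact minimizer. If $\mathrm{IQR}_n=0$, the estimate may be arbitrary.

### 3.2 The Maximum Risk

Put $B=\kappa\log(1/p)$. For $b=1/2$, $B\approx0.681$.

**Theorem 1.** *Let $\tilde{\boldsymbol\theta}$ be the Qτ or the WQτ estimator. Let $\varepsilon_n\to0$, with $\varepsilon_n=0$ allowed, and define*

$$L_n=-\log(\varepsilon_n+n^{-1/2}),\qquad \Pi_n(t)=\sup_{\boldsymbol\theta,H}P\{\mathrm{TVD}(F_{\tilde{\boldsymbol\theta}},F_{\boldsymbol\theta})>t/L_n\},$$

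*where the contamination fraction is $\varepsilon_n$.*

*(i) $\Pi_n(t)\to0$ for every $t>B$, and $\limsup L_nR_n(\tilde{\boldsymbol\theta},\varepsilon_n)\le B$.*

*(ii) $\liminf\Pi_n(t)>0$ for every $t<B$. Consequently, $R_n(\tilde{\boldsymbol\theta},\varepsilon_n)$ has exact order $1/L_n$.*

*(iii) If $n^{1/2}\varepsilon_n\to\infty$, then $\Pi_n(t)\to1$ for every $t<B$, and*

$$R_n(\tilde{\boldsymbol\theta},\varepsilon_n)\sim\frac{B}{\log(1/\varepsilon_n)}.$$

The constant depends only on $b$. Neither weighting nor tuning $\rho_2$ for high efficiency changes it.

The lower bound arises as follows. Suppose that a reflected exponential sample has a small step in its quantile plot, just above level $p$. A good fit follows the lower part and rejects the upper part. By increasing $k$, it can bend through the rejected points and recover a fraction of order $k$, at almost no cost on the lower part. The criterion therefore favors values of $k$ of order $1/L_n$.

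### 3.3 Breakdown Point and Maximum Bias

The effect is also present at fixed shapes. By equivariance, it suffices to consider $G_k$. Define

$$\varepsilon_\lambda=\frac pb\,\frac{\{p\,\Gamma(1+\lambda^{-2})\}^{\lambda^2}}{1+\lambda^2}.\tag{6}$$

**Theorem 2.** *Let $\lambda>0$, $k=\lambda^{-2}$, and $\varepsilon_\lambda<\varepsilon<1$. For every sufficiently small $k'>0$ there is an $H$ such that, under $(1-\varepsilon)G_k+\varepsilon H$, the Qτ and WQτ fits converge almost surely to $G_{k'}$. Hence the asymptotic breakdown point of the shape estimate, in the classical sense, is at most $\varepsilon_\lambda$.*

Another robust scale would not help. We say that a scale $\tau$ has *coverage* $p$ if, for each small $\eta>0$, there is a constant $C_\eta$ such that for all large $n$:

- **S1.** If at least $(p+\eta)n$ of the $|r_j|$ are at most $t$, then $\tau(\mathbf r)\le C_\eta t$.
- **S2.** At least $(p-\eta)n$ of the $|r_j|$ are at most $C_\eta\tau(\mathbf r)$.

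Examples are the M and τ scales above, the $p$-quantile of the $|r_j|$, and the root mean of the smallest $\lceil pn\rceil$ squares.

**Corollary.** *Replace the τ scale in (4) by any scale with coverage $p\in[1/2,1)$. With or without the weights (5), the asymptotic maximum bias satisfies*

$$\sup_{\boldsymbol\theta,H}\limsup_{n\to\infty}E\,\mathrm{TVD}(F_{\tilde{\boldsymbol\theta}},F_{\boldsymbol\theta})\sim\frac{\kappa\log(1/p)}{\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

## 4. THE WEIGHTED LIKELIHOOD ESTIMATOR

### 4.1 A Lower Bound

Let $\tilde{\boldsymbol\theta}$ be the WQτ estimator. Let $f^*$ and $f^*_{\tilde{\boldsymbol\theta}}$ be the convolutions of $F_n$ and $F_{\tilde{\boldsymbol\theta}}$ with a normal kernel. The bandwidth is either $h$ or $h\tilde\sigma$, for a fixed $h>0$. The negative exponential disparity weights used by AMY are

$$\omega_j=\min\left\{1,\frac{3-(1+x_j)e^{1-x_j}}{x_j}\right\},\qquad x_j=\frac{f^*(y_j)}{f^*_{\tilde{\boldsymbol\theta}}(y_j)}.$$

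The *1SWL estimator* $\hat{\boldsymbol\theta}$ solves

$$\sum_j\omega_j\{\mathbf z(y_j,\tilde{\boldsymbol\theta})+\nabla\mathbf z(y_j,\tilde{\boldsymbol\theta})(\hat{\boldsymbol\theta}-\tilde{\boldsymbol\theta})\}=\mathbf 0.\tag{7}$$

Here $\mathbf z$ is the score vector of AMY, whose first component is $z_1=(1-e^{\lambda(y-\mu)/\sigma})/\lambda$. The step may be taken in $\sigma$ or, as in AMY, in $\sigma^{1/2}$. If it is undefined or leaves the parameter space, we keep the starting value.

**Theorem 3.** *For every sequence $\varepsilon_n\to0$, including $\varepsilon_n=0$, the 1SWL estimator satisfies $\liminf L_nR_n(\hat{\boldsymbol\theta},\varepsilon_n)>0$.*

### 4.2 A Safeguarded Estimator

The logarithmic rate is not imposed by the model. The following construction shows this by combining known ideas: minimum distance estimation (Yatracos 1985; Donoho and Liu 1988), counting crossings of densities (see Kůs et al. 2018), and cross-checking two estimators (He and Wang 1996).

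Let $I_n$ be a shortest closed interval containing $\lfloor n/2\rfloor+1$ observations. If it is a single point, replace it by the unit interval centered there. Let $\boldsymbol\theta^*$ minimize $\|F_n-F_{\boldsymbol\theta}\|$, to within $1/n$, among the distributions that give mass at least $1/8$ to $I_n$. Given any estimator $\hat{\boldsymbol\theta}$ and numbers $0<m_n\le n^{1/2}$ with $m_n\to\infty$, put

$$\bar{\boldsymbol\theta}=\begin{cases}\hat{\boldsymbol\theta}&\text{if }\mathrm{TVD}(F_{\hat{\boldsymbol\theta}},F_{\boldsymbol\theta^*})\le m_nn^{-1/2},\\ \boldsymbol\theta^*&\text{otherwise.}\end{cases}$$

**Theorem 4.** *(i) There is an absolute constant $C$ such that, for all $n$ and all $\varepsilon\le1/4$,*

$$R_n(\boldsymbol\theta^*,\varepsilon)\le12\varepsilon+Cn^{-1/2},\qquad R_n(\bar{\boldsymbol\theta},\varepsilon)\le12\varepsilon+(C+m_n)n^{-1/2}.$$

*(ii) If $\hat{\boldsymbol\theta}$ is $n^{1/2}$ consistent under $F_{\boldsymbol\theta}$, then $P(\bar{\boldsymbol\theta}=\hat{\boldsymbol\theta})\to1$ under $F_{\boldsymbol\theta}$.*

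*(iii) For either $\boldsymbol\theta^*$ or $\bar{\boldsymbol\theta}$, the fits obtained by replacing fewer than $n/2$ points of a given sample form a tight set. That is, the distribution breakdown point of AMY is at least $1/2$.*

Thus the safeguarded 1SWL estimator is fully efficient wherever the 1SWL estimator is. No estimator has risk of smaller order than $\varepsilon+n^{-1/2}$, by the usual two-point bound in the normal location submodel (Chen, Gao, and Ren 2018).

## 5. EXAMPLE

Table 1 evaluates Theorem 2 for $b=1/2$. The last row is $\mathrm{TVD}(G_k,G_0)=2\{1-G_k(0)\}$, which is the limiting error as $k'\to0$.

*Table 1. Contamination sufficient for breakdown of the shape estimate*

| $\lambda$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varepsilon_\lambda$, rounded up | 0.050 | 0.0085 | $1.2\times10^{-4}$ | $5.3\times10^{-7}$ |
| Error of Qτ and WQτ | 0.380 | 0.226 | 0.105 | 0.060 |

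The first two shapes appear in the Monte Carlo study of AMY. At $\lambda=3$, about one outlier in 8,000 observations suffices for an asymptotic error above 0.1. At that level of contamination, the asymptotic error of $\boldsymbol\theta^*$ is at most 0.0015.

## 6. DISCUSSION

A 50% distribution breakdown point keeps the fitted mass from escaping to infinity. For the Qτ estimators it coexists with a maximum bias that decreases only logarithmically. The worst-case error can be improved from order $1/\log(1/\delta)$ to order $\delta=\varepsilon+n^{-1/2}$, and no further.

Our rates concern the unrestricted family. When the true shape stays in a bounded set, Case 1 in the proof of Lemma 3 gives an error of order $\|F_n-F_{\boldsymbol\theta}\|$. We have not evaluated the probability in Theorem 1(ii), and it may be small. For the 1SWL estimator we prove only a lower bound, and we do not treat the fully iterated estimator.

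## APPENDIX: PROOFS

### A.1 Properties of the Family

Let $\overline{\mathcal F}$ consist of all $F_{\boldsymbol\theta}$ and the laws of $\alpha\pm\beta Y_0$ with $\beta>0$. We assign the shapes $\lambda=\pm\infty$ to the latter. A law is *standardized* if it has median 0 and interquartile range 1. The letter $C$ denotes a constant that may change from line to line.

**Lemma 1.** *(a) The shape $\lambda\in[-\infty,\infty]$ parameterizes the standardized members of $\overline{\mathcal F}$ homeomorphically, for weak convergence. Their quantile functions are analytic on $(0,1)$. The function $J=f\circ Q=1/Q'$ is concave and satisfies $\min(u,1-u)/2\le J(u)\le2$.*

*(b) On $\overline{\mathcal F}$, $\mathrm{TVD}(F,F')\le6\|F-F'\|$.*

*Proof.* (a) Continuity in $\lambda$ and analyticity follow from (1) and (2). For finite $\lambda\ne0$, the side with the doubly exponential tail determines the sign of $\lambda$. The ratio of the linear coefficient of $\log f$ to the rate of its exponential term determines $k$. The normal and exponential laws differ from all these laws and from each other. The map is therefore injective, and its domain is compact.

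Each density is log-concave, so $J$ is concave and $\min(u,1-u)\sup J\le J(u)\le\sup J$. Since $\int_{1/4}^{3/4}du/J=1$, we get $1/2\le\sup J\le2$.

(b) For distinct laws with finite shapes, the second derivative of $\log f-\log f'$ has the form $ae^{ty}+a'e^{t'y}$. It vanishes identically or has at most one zero. By Rolle's theorem, the densities cross at most three times. The TVD is at most twice the sum of $|F-F'|$ over the crossings. Infinite shapes follow by taking $L^1$ limits. ∎

By (a), on each interval $[\eta,1-\eta]$ the weights (5) lie between two positive constants that depend only on $\eta$.

**Lemma 2.** *Let $e_k(u)=q_k(u)-\log u$ and $J_k=g_k\circ q_k$.*

*(a) As $k,k'\to0$, $\mathrm{TVD}(G_k,G_{k'})\le(\kappa+o(1))|k-k'|$ and $\mathrm{TVD}(G_k,G_0)\sim\kappa k$.*

*(b) For $0<k\le1/2$, $e_k$ is positive and increasing. For $u\le1-k$,*

$$\frac{k u^{1/k}}{10}\le e_k(u)\le3ku^{1/k},\qquad \frac1{3k}\le\frac{e_k'(u)}{e_k(u)}\le\frac3{ku},\qquad \frac ue\le J_k(u)\le u.$$

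*(c) If $F\in\overline{\mathcal F}$ and $\mathrm{TVD}(F,G_0)$ is small enough, then $F$ is the law of $\alpha+\beta Y_k$ with $|\alpha|+|\beta-1|+k\le C\,\mathrm{TVD}(F,G_0)$.*

*Proof.* Write $v=v(y)=\nu_ke^{y/k}$.

(a) We have

$$\partial_kg_k(y)=g_k(y)\,v\,(y/k^2-\nu_k'/\nu_k),\tag{A.1}$$

and $\nu_k'/\nu_k$ is bounded near 0. Substituting $y=kt$, dominated convergence gives

$$\int|\partial_kg_k|\to\int|t|\,e^{t-\gamma}\exp(-e^{t-\gamma})\,dt=\kappa.$$

This proves the first claim. Since $g_k\le g_0$ on $y<0$, we have $\mathrm{TVD}(G_k,G_0)=2\int_0^\infty g_k$. The same substitution proves the second claim.

(b) Let $T=U^{1/k}$ with $U$ uniform, so that $ET=k/(1+k)$. A change of variable gives, for every $k>0$,

$$G_k(y)=e^yEe^{-vT}.\tag{A.2}$$

At $y=q_k(u)$, therefore, $e_k(u)=d(v)$, where $d(v)=-\log Ee^{-vT}$ is increasing and concave. The variable $v(Y_k)$ is gamma with mean $k$. By Markov's inequality, $u\le1-k$ implies $v\le1$.

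For $v\le1$ we have $e^{-1}ET\le d'(v)\le ET$. Thus $kv/(1.5e)\le d(v)\le kv$ and $e^{-1}\le vd'(v)/d(v)\le1$. The assertions follow from $e^{-\gamma}\le\nu_k\le1$ and the identities

$$v=\nu_ku^{1/k}e^{d(v)/k},\qquad J_k(u)=ue^{d(v)-v},\qquad e_k'(u)=\frac{vd'(v)}{kJ_k(u)}.$$

(c) The functions $(1+|y|)g_k(y)$ are uniformly bounded for $k\le1/2$. By Lemma 1(b), for $(\alpha,\beta)$ near $(0,1)$,

$$\mathrm{TVD}(\text{law of }\alpha+\beta Y_k,\ G_k)\le C(|\alpha|+|\beta-1|).\tag{A.3}$$

Let $D=\mathrm{TVD}(F,G_0)\to0$. Lemma 1(a) gives the representation, with $(\alpha,\beta,k)\to(0,1,0)$. At $u=1/4$ and $u=1/2$, the quantiles of $F$ and $G_0$ differ by $O(D)$, and $e_k(u)=o(k)$. Hence $|\alpha|+|\beta-1|\le CD+o(k)$. By (a) and (A.3), $\kappa k\le CD+o(k)$, which completes the proof. ∎

### A.2 The Upper Bound

The next lemma measures how well a fraction of the quantiles determines the distribution.

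**Lemma 3.** *Fix $a\in(0,1)$ and $\eta>0$. Consider a sequence of pairs $F,F'\in\overline{\mathcal F}$, with $F$ standardized, and numbers $\Delta\to0$ with $\Delta\ge1/(2n)$. Suppose the quantile functions of $F$ and $F'$ differ by $O(\Delta)$, uniformly, at no fewer than $an$ of the points $u_j\in[\eta,1-\eta]$. Then*

$$\limsup\ \mathrm{TVD}(F,F')\log(1/\Delta)\le\kappa\log(1/a).$$

*Proof.* We may pass to subsequences. Two of the given points are at least $a/2$ apart. By Lemma 1(a), the interquartile range and median of $F'$ are then bounded, and both quantile functions are uniformly Lipschitz on $[\eta/2,1-\eta/2]$. They therefore differ by $O(\Delta)$ on a subset $A$ of this interval with measure at least $a$.

By compactness, both quantile functions converge along a subsequence. Their analytic limits agree on the upper limit of the sets $A$, which has measure at least $a$. Hence $F$ and $F'$ have the same limit.

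*Case 1: the limiting shape is finite.* The parameters $\boldsymbol\theta$ and $\boldsymbol\theta'$ tend to a common $\boldsymbol\theta_0$. The density (1) is smooth in $\lambda$, including at 0, and its parameter derivatives have locally uniform exponential tails. Thus $Q_{\boldsymbol\theta}(u)$ is continuously differentiable and $\mathrm{TVD}(F,F')=O(|\boldsymbol\theta-\boldsymbol\theta'|)$.

Suppose $|\boldsymbol\theta-\boldsymbol\theta'|/\Delta\to\infty$ along a subsequence. Divide the difference of the quantile functions by $|\boldsymbol\theta-\boldsymbol\theta'|$ and pass to the limit. For some unit vector $\mathbf t$, the analytic function $\mathbf t^{\mathrm T}\nabla Q_{\boldsymbol\theta_0}$ vanishes on a set of positive measure, and hence everywhere. It follows that $\mathbf t^{\mathrm T}\nabla\log f_{\boldsymbol\theta_0}\equiv0$.

This is impossible, because the scores are linearly independent. At $\lambda=0$ they are proportional to $x$, $x^2-1$, and $x^3$. Otherwise they are proportional to

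$$1-e^{\lambda x},\qquad \lambda+x-xe^{\lambda x},\qquad \text{const}+\lambda x-2e^{\lambda x}+\lambda xe^{\lambda x}.$$

Therefore $\mathrm{TVD}(F,F')=O(\Delta)$.

*Case 2: the limiting shape is infinite.* After a common affine transformation, $F=G_k$ and $F'(y)=G_{k'}(y+\ell(y))$. Here $k$, $k'$, and the coefficients of the affine function $\ell$ all tend to 0.

Choose three points of $A$ with gaps at least $a/4$, the largest being at least $a$. Let $x_1<x_2<x_3$ be their images under $q_k$. These remain separated, lie in a compact subset of $(-\infty,0)$, and satisfy $x_3\ge\log a$. Put $D(y)=|G_k(y)-G_{k'}(y)|$. Since $|F(x_i)-F'(x_i)|=O(\Delta)$, the mean value theorem gives

$$|\ell(x_i)|\le C\{\Delta+D(x_i)\},\qquad D(x_i)\le C\{\Delta+|\ell(x_i)|\}.\tag{A.4}$$

Integrating (A.1) shows that, for small $t$, $-\partial_tG_t(y)$ lies between two positive multiples of $t^{-1}e^{y/t}$, uniformly on compact subsets of $(-\infty,0)$. Thus

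$$D(x_i)\asymp\left|\int_{k'}^kt^{-1}e^{x_i/t}\,dt\right|,\tag{A.5}$$

and so $D(x_1)+D(x_2)=o(1)D(x_3)$. The first inequality of (A.4), at $x_1$ and $x_2$, bounds the coefficients of $\ell$ by $C\Delta+o(1)D(x_3)$. The second, at $x_3$, then gives $D(x_3)=O(\Delta)$. Hence the coefficients of $\ell$ are $O(\Delta)$.

Let $m=|k-k'|$ and fix $\xi\in(0,1)$. If $m>0$, then (A.5) and the monotonicity of $a^{1/t}$ give

$$C\Delta\ge\int_0^ma^{1/t}\,dt\ge\xi m\,a^{1/\{(1-\xi)m\}}.$$

Take logarithms, multiply by $m$, and use $m\log m\to0$. Letting $\xi\to0$ afterward, we obtain $\limsup m\log(1/\Delta)\le\log(1/a)$. Finally, $\mathrm{TVD}(F,F')\le(\kappa+o(1))m+O(\Delta)$ by Lemma 2(a) and (A.3). ∎

We next record some facts about the scales. The function $\rho_i(x)/x^2$ is nonincreasing in $|x|$. Hence $s^2\rho_2(r/s)$ is nondecreasing in $s$, and $(c_1/c_2)^2\rho_1\le\rho_2\le\rho_1$. It follows that

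$$(c_1/c_2)b^{1/2}s\le\tau\le s,\qquad \#\{j:|r_j|\le c_1s\}\ge pn.\tag{A.6}$$

This gives S2. Under the hypothesis of S1, $\operatorname{ave}\rho_1(r_j/s)\le b-\eta+\rho_1(t/s)$, which gives S1.

**Lemma 4.** *Let $\Delta=\|F_n-F\|$. For any scale with coverage $p$, the weighted and unweighted estimators satisfy*

$$\mathrm{TVD}(F_{\tilde{\boldsymbol\theta}},F)\le\frac{B+o(1)}{\log(1/\Delta)}\qquad(\Delta\to0),$$

*uniformly over $n$, the samples, and $F\in\overline{\mathcal F}$.*

*Proof.* By approximation and equivariance, we may take $F$ standardized with finite shape. We have $\Delta\ge1/(2n)$ and $|F(y_{(j)})-u_j|\le\Delta$. Fix $\eta<b/4$. The weighted residuals from $F$ are $O(\Delta)$ on $[\eta,1-\eta]$. By S1, the criterion at $\tilde{\boldsymbol\theta}$ is $O(\Delta)$.

By S2, the fitted and true quantiles then differ by $O(\Delta)$ at no fewer than $(p-4\eta)n$ points of $[\eta,1-\eta]$. Apply Lemma 3 and let $\eta\to0$. ∎

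### A.3 Samples That Produce the Wrong Shape

**Lemma 5.** *Fix $a\in(p,1)$. There are $\eta,\zeta>0$ and a nondecreasing Lipschitz function $\varphi$ on $[0,1]$, with $\varphi(1)=0$, that have the following property. Let $\delta\to0$, $\delta\ge n^{-1/2}$, and $L=\log(1/\delta)$. Suppose a sequence of samples satisfies*

$$\|F_n-G_0\|=O(\delta),\qquad |y_{(j)}-\log u_j-\delta\varphi(u_j)|\le\zeta\delta\quad\text{for all }u_j\ge\eta.\tag{A.7}$$

*Then each of the Qτ and WQτ fits is eventually the law of some $\alpha+\beta Y_k$, with*

$$|\alpha|+|\beta-1|=o(1/L),\qquad k=O(1/L),\qquad \liminf kL\ge\log(1/a).$$

*Proof.* Choose $p<a_1<a_2<a_3<a$ and put $\eta=(a_1-p)/4$. Define

$$\varphi_0(u)=u\ \text{ on }[0,a_1],\qquad \varphi_0=M_1\ \text{ on }[a_2,a_3],\qquad \varphi_0=M_2\ \text{ on }[a,1],$$

interpolate linearly in between, and put $\varphi=\varphi_0-M_2$. The constants $\zeta\le1$, $M_1>1$, and $M_2>M_1$ are chosen below, in that order. We call a constant *basic* if it depends only on $a,a_1,a_2,a_3,b,c_1,c_2$. All assertions are for large $n$.

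*Step 1: weights and scale.* Lemmas 4 and 2(c) give the stated form of both fits, with $\beta\to1$ and $k=O(1/L)$. Let $\tilde k$ be the value of $k$ for the Qτ fit. There are basic positive constants $w_-$ and $w_+$ such that

$$w_j\le w_+\ \text{ for }u_j\le a,\qquad w_j\ge w_-\ \text{ for }\eta\le u_j\le1-\tilde k^2.$$

For $u_j\le1-\tilde k$ this follows from Lemma 2(b). Beyond that point, concavity gives $J_{\tilde k}(u)\ge(1-u)/(2e\tilde k)$, which suffices. The indices with $u_j>1-\tilde k^2$ form a fraction $o(1/L)$.

From now on, $(\alpha,\beta,k)$ is either fit, and $\tilde s$ and $\tilde\tau$ are the scales of its weighted residuals. Put

$$\ell(u)=M_2+\{\alpha+(\beta-1)\log u\}/\delta.$$

For $u_j\ge\eta$, the residual from $(\alpha,\beta,t)$ satisfies

$$r_j(t)/\delta=\varphi_0(u_j)-\ell(u_j)-\beta e_t(u_j)/\delta+\zeta_j,\qquad|\zeta_j|\le\zeta.\tag{A.8}$$

The trial value $(-M_2\delta,1,t)$, with $t$ small enough, has absolute residuals at most $3\delta$ on $[\eta,a_1]$. This interval has length $p+3\eta$. By S1 and (A.6), $\tilde s\le S\delta$ for a basic $S$.

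Since $p\ge1/2$, (A.6) also shows that at least $2\eta n$ indices with $u_j\in[\eta,a_1]$ satisfy

$$|r_j(k)|\le c_1\tilde s/w_-.\tag{A.9}$$

Select three of these points with gaps at least $\eta/2$. Using two of them in (A.8), we obtain

$$|\alpha|+|\beta-1|=O(\delta+e_k(a_1))=o(1/L).$$

It remains to exclude a subsequence on which $kL\le t_0<\log(1/a)$. Suppose there is one. Along it, $kL<1$, and Lemma 2(b) gives $e_k(a)/\delta=o(1/L)$.

*Step 2: the fit rejects nearly all upper points.* At the three selected points, (A.8) and (A.9) give

$$|u-\ell(u)|\le\zeta+\frac{c_1\tilde s}{w_-\delta}+o(1).$$

Since $\ell$ is affine in $\log u$, it follows that $|\ell|\le M$ on $[\eta,1]$ for a basic $M$. Since $u$ is strictly convex in $\log u$, the left side is at least a basic constant $3\zeta_0>0$ at one of the three points. If $\zeta\le\zeta_0$, we conclude that $\tilde s\ge s_0\delta$, where $s_0=\zeta_0w_-/c_1$.

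Now fix $\zeta\le\min(1,\zeta_0)$ so that $\rho_1(3\zeta w_+/s_0)\le1/2$. Put

$$K=M+1+c_2S/w_-,\qquad M_1=K+1.$$

Call an index *rejected* if $w_j|r_j(k)|\ge c_2\tilde s$, so that both ρ functions equal 1 there. By (A.8), an index with $u_j\in[a_2,1-\tilde k^2]$ is rejected whenever $|\varphi_0(u_j)-\beta e_k(u_j)/\delta|\ge K$. In particular, every index with $u_j\in[a_2,a]$ is rejected.

On $[a,1-\tilde k^2]$, an index can escape rejection only if

$$M_2-K<\beta e_k(u_j)/\delta<M_2+K.$$

By Lemma 2(b), the solutions in $[a,1-k]$ lie in an interval of length at most $3k\log\{(M_2+K)/(M_2-K)\}$. On $[1-k,1]$ we have $e_k\ge k/40$. A solution there requires $k=O(\delta)$, and that whole interval then has length $o(1/L)$. The fraction of indices that have $u_j\ge a_2$ and are not rejected is therefore at most

$$\frac3L\log\frac{M_2+K}{M_2-K}+o(1/L).\tag{A.10}$$

*Step 3: a larger $k$ does better.* Let $u^*=(a_2+a_3)/2$. By continuity, there is a $k^*\in(0,1/2)$ with

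$$\beta e_{k^*}(u^*)/\delta=M_1-\ell(u^*)\in[1,M_1+M].$$

Lemma 2(b) gives $k^*L\to\log(1/u^*)$, and hence $e_{k^*}(a_2)/\delta=o(1/L)$. We compare the fit with $(\alpha,\beta,k^*)$.

For $u_j\le a_2$, including $u_j<\eta$, the change in $w_jr_j/\tilde s$ is uniformly $o(1/L)$. The same holds for the values of the Lipschitz functions $\rho_i$.

Near $u^*$, the logarithmic derivative of $e_{k^*}$ is at most a basic multiple of $L$. Hence there is a basic $\vartheta>0$ such that $\beta e_{k^*}/\delta$ and $\ell$ each vary by at most $\zeta$ on $[u^*,u^*+\vartheta/L]$. On that interval, (A.8) gives $|r_j(k^*)|\le3\zeta\delta$. Both ρ values therefore fall from 1 to at most $1/2$.

The remaining ρ values can increase only at the indices counted in (A.10), and by at most 1 each. Since $K$ and $\vartheta$ are basic, we can fix $M_2$ so that $3\log\{(M_2+K)/(M_2-K)\}\le\vartheta/8$. Then, for $i=1,2$,

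$$\operatorname{ave}\rho_i\!\left(\frac{w_jr_j(k^*)}{\tilde s}\right)\le\operatorname{ave}\rho_i\!\left(\frac{w_jr_j(k)}{\tilde s}\right)-\frac{\vartheta}{4L}.$$

The case $i=1$ shows that the new M scale is at most $\tilde s$. Since $s^2\rho_2(r/s)$ is nondecreasing in $s$, the case $i=2$ shows that the new τ scale satisfies $(\tau^*)^2\le\tilde\tau^2-\vartheta\tilde s^2/(4L)$. Thus

$$\tilde\tau-\tau^*\ge\frac{\vartheta s_0\delta}{8L}.$$

As $\delta\ge n^{-1/2}$, this exceeds the tolerance $\mathrm{IQR}_n/n=O(1/n)$. This contradicts the definition of the estimator. ∎

### A.4 Proof of Theorem 1

We use the inequality $P(\|F_n-G\|>x)\le2e^{-2nx^2}$ for a sample from any distribution $G$ (Massart 1990).

(i) With probability at least $1-2e^{-2L_n^2}$, we have $\|F_n-F_{\boldsymbol\theta}\|\le2L_ne^{-L_n}$. Both claims follow from Lemma 4 and $\mathrm{TVD}\le2$.

For the lower bounds, fix $t<B$ and choose $a\in(p,1)$ with $\kappa\log(1/a)>t$. By Lemma 5, Lemma 2(a), and (A.3), samples satisfying (A.7) have

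$$\liminf L\cdot\mathrm{TVD}(F_{\tilde{\boldsymbol\theta}},G_0)>t.$$

We may use $G_0$ as the true distribution. Indeed, replacing it by the family member $G_{n^{-2}}$ changes the loss by $O(n^{-2})$ and every probability by $O(1/n)$. It remains to bound the probability of (A.7). Let $U_{(j)}$ denote uniform order statistics.

(iii) Let $\delta=\varepsilon_n/\|\varphi'\|$, so that $L\sim L_n$. Consider the distribution with quantile function $\log u+\delta\varphi(u)$. Its support is $(-\infty,0]$. Since $\varphi\le0$, its density at $y=\log u+\delta\varphi(u)$ is

$$\frac{u}{1+\delta u\varphi'(u)}\ge\frac{e^y}{1+\varepsilon_n}\ge(1-\varepsilon_n)g_0(y).$$

It therefore has the form $(1-\varepsilon_n)G_0+\varepsilon_nH$. Its order statistics are $\log U_{(j)}+\delta\varphi(U_{(j)})$. Since $\max_j|U_{(j)}-u_j|=o_p(\delta)$, (A.7) holds with probability tending to 1.

(ii) By (iii) and passage to subsequences, we may assume that $n^{1/2}\varepsilon_n$ is bounded. Take uncontaminated data $y_{(j)}=\log U_{(j)}$ and $\delta=n^{-1/2}$. Again $L\sim L_n$. For large $n$, a Taylor expansion shows that (A.7) holds on the event

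$$\max_j|n^{1/2}(U_{(j)}-u_j)-u_j\varphi(u_j)|<\eta\zeta/2.$$

The uniform quantile process converges weakly to a Brownian bridge in the supremum norm (Shorack and Wellner 1986). The support of the bridge consists of all continuous functions that vanish at 0 and 1, and $u\varphi(u)$ is such a function. The probability of the event therefore has a positive lower limit. ∎

### A.5 Proofs of Theorem 2 and the Corollary

For $a\in(p,1)$, (A.2) and the inequality $1-Ee^{-vT}\le vET$ give

$$D:=a-G_k(\log a)\le\frac{a\,\nu_ka^{1/k}}{1+\lambda^2}.$$

By (6), we can choose $a$ so close to $p$ that $D\le\varepsilon(1-a)$. Take any $k'<k$ small enough that $a'=G_{k'}(\log a)>p$. Define a density equal to $g_{k'}$ for $y\le\log a$, and to $rg_k$ for $y>\log a$, where

$$r=\frac{1-a'}{1-a+D}\ge\frac{1-a}{1-a+D}\ge1-\varepsilon.$$

Since $g_{k'}\ge g_k$ on $y<0$, this density is at least $(1-\varepsilon)g_k$ everywhere. It is thus an $\varepsilon$-contamination of $G_k$. Its quantile function equals $q_{k'}$ on $(0,a')$.

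Put $\eta=(a'-p)/4$. Almost surely, the residuals from $G_{k'}$ tend to 0 uniformly on $[\eta,a'-\eta]$, which has length $p+2\eta$. By S1, the criterion at the estimate tends to 0. By S2 and $p\ge1/2$, the fitted quantiles are within $o(1)$ of $q_{k'}$ at no fewer than $\eta n/2$ points of this interval. Lemma 3 shows that the fit converges to $G_{k'}$. By Lemma 1(a), the shape estimate converges to $(k')^{-1/2}$. This proves Theorem 2.

The argument used only S1 and S2. For the Corollary, take $\lambda^2=\log(1/\varepsilon)/\log(1/p)$. Then $\varepsilon_\lambda<\varepsilon$ for small $\varepsilon$. Letting $k'\to0$ shows that the maximum bias is at least $\mathrm{TVD}(G_k,G_0)\sim\kappa/\lambda^2$. Lemma 4 gives the matching upper bound. ∎

### A.6 Proof of Theorem 3

By Section A.4, it suffices to show that no sequence of samples satisfying (A.7) has $\mathrm{TVD}(F_{\hat{\boldsymbol\theta}},G_0)=o(1/L)$. Suppose there is such a sequence.

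Write $(\mu,\sigma,\lambda)$, or equivalently $(\alpha,\beta,k)$, for the starting value. Lemma 5 gives $k\asymp1/L$, $\alpha=o(k)$, and $\beta\to1$. The starting value has error of order $1/L$, so $\hat{\boldsymbol\theta}$ must eventually be the solution of (7).

Put $\Lambda=\log(1/k)$ and $V_j=\nu_ke^{(y_j-\alpha)/(\beta k)}$. By (3), $\lambda(y_j-\mu)/\sigma=\Lambda+\log V_j$. Define

$$W_0=\operatorname{ave}\omega_j,\qquad W_1=k^{-1}\operatorname{ave}\omega_jV_j,\qquad W_2=k^{-1}\operatorname{ave}\omega_jV_j\log V_j.$$

*These averages are bounded.* By (A.7), $\max_jy_j\le\zeta\delta=o(k)$, so eventually all $V_j\le1$. Comparing the integrals of a bounded monotone function under $F_n$ and $G_0$ gives $\operatorname{ave}V_j^{1/2}=O(k+\delta)=O(k)$. The claim follows from $V+V|\log V|\le CV^{1/2}$ on $(0,1]$.

*The average $W_1$ is bounded away from 0.* The bandwidth $h_n$ is bounded above and is at least a positive multiple of $k^{1/2}$. Integration by parts gives $f^*\le1+C\delta/h_n=1+o(1)$. For $y\in[-k,0]$, the fitted density is bounded away from 0 on $[y-h_n,y-h_n/2]$, and hence so is $f^*_{\tilde{\boldsymbol\theta}}(y)$. Since $3-(1+x)e^{1-x}\ge3-e>0$ for $x\ge0$, the weights of the observations in $[-k,0]$ are bounded away from 0. So are their values $V_j$, and these observations form a fraction at least $k/2$.

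Now put

$$x_\lambda=\frac{\hat\lambda-\lambda}{\lambda},\qquad x_\sigma=\frac{\hat\sigma-\sigma}{\sigma},\qquad x_\mu=\frac{\hat\mu-\mu}{\beta k}.$$

If the step is taken in $\sigma^{1/2}$, let $x_\sigma$ instead be twice the relative change in that parameter. The first equation of (7) is

$$(W_0-W_1)(1-x_\lambda)=(W_1\Lambda+W_2)(x_\lambda-x_\sigma)-W_1x_\mu.\tag{A.11}$$

By our supposition and Lemma 2(c), $|\hat\alpha|+|\hat\beta-1|+\hat k=o(k)$. Then (3) gives $x_\lambda\to\infty$, $x_\sigma=O(1)$, and $x_\mu=O(\Lambda)$. Dividing (A.11) by $\Lambda x_\lambda$ yields $W_1\to0$, a contradiction. ∎

### A.7 Proof of Theorem 4

(i) Let $D$ be the Kolmogorov distance from $F_n$ to the sampling distribution. If $D\le1/16$, the true $F_{\boldsymbol\theta}$ gives mass at least $1/2-2D-\varepsilon\ge1/8$ to $I_n$. It is then a candidate in the minimization, so $\|F_{\boldsymbol\theta^*}-F_{\boldsymbol\theta}\|\le2(\varepsilon+D)+1/n$. If $D>1/16$, the loss is at most $2\le32D$. By Lemma 1(b), in both cases

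$$\mathrm{TVD}(F_{\boldsymbol\theta^*},F_{\boldsymbol\theta})\le12\varepsilon+32D+6/n.$$

Since $ED\le Cn^{-1/2}$, the first bound follows. The triangle inequality gives the second.

(ii) Both $F_{\hat{\boldsymbol\theta}}$ and $F_{\boldsymbol\theta^*}$ are within $O_p(n^{-1/2})$ of $F_{\boldsymbol\theta}$ in TVD, and $m_n\to\infty$.

(iii) More than half of the original observations remain. Thus $I_n$ has bounded length and contains an original observation, so it lies in a fixed bounded interval.

The members of $\overline{\mathcal F}$ that give at least a fixed positive mass to a fixed bounded interval form a tight set. Indeed, by Lemma 1(a), their densities are at most $2/\mathrm{IQR}$, which bounds their interquartile ranges. Tightness of the standardized family then bounds their medians. This proves the claim for $\boldsymbol\theta^*$.

Finally, take a bounded interval to which all the fits $F_{\boldsymbol\theta^*}$ give mass at least $3/4$. Since $\mathrm{TVD}(F_{\bar{\boldsymbol\theta}},F_{\boldsymbol\theta^*})\le1$, all the fits $F_{\bar{\boldsymbol\theta}}$ give it mass at least $1/4$. They are therefore tight as well. ∎
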